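# The Exact Modulus of Strong Semismoothness of Eigenvalues of Symmetric Matrices and Its Application to Inverse Eigenvalue Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sun and Sun proved that the eigenvalues of a real symmetric matrix are strongly semismooth: their linearization remainder is of second order, with an unspecified constant on an unspecified neighborhood. We determine this remainder exactly, for every symmetric matrix and for perturbations of any size. For the Frobenius norm we describe the set of all remainder vectors and find the best constant on every ball. On the whole space the best constant is $2\sqrt2/\delta$, where $\delta$ is the least gap between distinct eigenvalues. For the spectral norm we give a closed formula for the extreme values of each component. The upper bounds extend to the roots of homogeneous hyperbolic polynomials. As an application, we obtain an explicit error estimate for Newton's method for inverse eigenvalue problems. We also show that the usual nonsingularity hypothesis fails for almost every affine problem at a solution with a multiple eigenvalue. For a set of $3\times3$ problems of positive measure, Newton's method does not converge Q-quadratically to such a solution from any starting point outside one line, although it converges R-quadratically from most nearby starting points with the correct trace.

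**Keywords:** Symmetric matrices, eigenvalues, strong semismoothness, Schur–Horn theorem, Newton's method, inverse eigenvalue problems

**AMS subject classifications:** 15A42, 49J52, 65F18, 65H10

## 1 Introduction

In the convergence theory of Newton's method for nonsmooth equations, strong semismoothness takes the place of a Lipschitz derivative [16]. It is an asymptotic property, which says neither how large the linearization error is nor how small the perturbation has to be. In this paper we compute that error for the eigenvalues of symmetric matrices.

Let $\mathcal S$ be the space of real symmetric matrices of order $n\ge2$, and let $\lambda(X)$ list the eigenvalues of $X\in\mathcal S$ in decreasing order. Given a continuously differentiable map $A:\Re^n\to\mathcal S$ and an ordered vector $\lambda^*$, the inverse eigenvalue problem (IEP) is the equation
$$F(c):=\lambda(A(c))-\lambda^*=0. \tag{1}$$
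The error of a Newton step for (1) is governed by the *remainder*
$$R=\lambda(X+H)-\lambda(X)-V(H),\qquad V\in\partial\lambda(X+H), \tag{2}$$
where $\partial$ denotes Clarke's generalized Jacobian.

The main theorem of Sun and Sun [18, Theorem 4.8] states that $R=O(\|H\|^2)$ as $H\to0$ for each fixed $X$. Strong semismoothness was later established for eigenvalues in Euclidean Jordan algebras [19] and for a large class of spectral operators [7]. These results give the order of the remainder. Explicit upper bounds can be extracted from the theorems of Davis and Kahan [6], or from residual bounds for Rayleigh quotients [12, 20]. Such bounds do not tell which remainders occur, and we know of no earlier work that does.

A small example shows what has to be explained. Let $X=\operatorname{Diag}(\delta,0)$ with $\delta>0$. A small off-diagonal $H$ gives $\|R\|\approx\|H\|^2/(\sqrt2\,\delta)$. On the other hand, if $H=\operatorname{Diag}(-\delta/2,\delta/2)$, then $X+H$ is a multiple of the identity. Its two eigenvectors may be exchanged, which gives $R=(-\delta,\delta)$ and $\|R\|=2\sqrt2\,\|H\|^2/\delta$. In higher dimensions many rotations and exchanges can take place together. What is their combined effect? We answer this question as follows.

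- In the Frobenius norm, we identify the set of all remainders with $\|H\|\le r$, for every $X$ and $r$ (Theorem 3.1).
- For every $X$ that is not a multiple of the identity, the two constants of the example are the best local constant and the best global constant, with $\delta$ the least gap between distinct eigenvalues. We also find the best constant on every intermediate ball (Theorem 3.3).
- In the spectral norm, we compute the largest and smallest value of each component of $R$, for every $X$ and $r$ (Theorem 4.2). The formula stays informative when eigenvalues cluster.

We then return to the IEP with multiple eigenvalues. Friedland, Nocedal and Overton [8] and Sun and Sun [18] proved Q-quadratic convergence of Newton's method when the inverse Jacobians remain bounded along the iteration. Under the same assumption, [18] confirmed a conjecture of Dai and Lancaster [5]. The condition used to guarantee boundedness in advance is the nonsingularity of a relative generalized Jacobian [18, 17]. We show that this condition fails for almost every affine problem at a solution with a multiple eigenvalue. We also show, for $n=3$, that Q-quadratic convergence can be lost on a set of problems of positive measure. These results concern the unmodified method, and not the methods designed for multiple eigenvalues in [8, 1]. The distinction between Q- and R-quadratic convergence was raised in [4] for a different method.

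Section 2 collects basic facts. Sections 3 and 4 treat the Frobenius norm and the spectral norm. Section 5 is devoted to Newton's method, and Section 6 lists some open questions.

We use the following notation.

- $\|\cdot\|$ is the Euclidean norm of a vector or the Frobenius norm of a matrix, and $\|\cdot\|_2$ is the spectral norm.
- $\mathcal O$ is the orthogonal group, and $q_i$ is the $i$th column of $Q\in\mathcal O$.
- $\mathcal Q(Y):=\{Q\in\mathcal O\mid Q^TYQ=\operatorname{Diag}\lambda(Y)\}$.
- $\Gamma_Q(H):=(q_1^THq_1,\dots,q_n^THq_n)$ is the diagonal of $Q^THQ$.
- $K:=\{\mu\in\Re^n\mid\mu_1\ge\dots\ge\mu_n\}$, and $\Pi$ is the Euclidean projection onto $K$.
- $\mathcal P(\mu)$ is the convex hull of the vectors obtained by permuting the entries of $\mu$.

## 2 Some Basic Facts on Eigenvalues

### 2.1 Generalized Derivatives

For a locally Lipschitz map $G$, let $\partial_BG(x)$ be the set of limits of derivatives $G'(x^k)$ with $x^k\to x$, and let $\partial G(x)$ be its convex hull. The map is *strongly semismooth* at $x$ if it is directionally differentiable there and
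$$G(x+h)-G(x)-Vh=O(\|h\|^2)\quad\text{for } V\in\partial G(x+h),\ h\to0.$$

The inequalities of Weyl and of Hoffman and Wielandt [2] read
$$|\lambda_i(X+H)-\lambda_i(X)|\le\|H\|_2,\qquad\|\lambda(X+H)-\lambda(X)\|\le\|H\|. \tag{3}$$
The next lemma is standard.

**Lemma 2.1** *Let $Y,H\in\mathcal S$.*

*(a) The directional derivative $\lambda'(Y;H)$ exists and equals $\Gamma_Q(H)$ for some $Q\in\mathcal Q(Y)$.*

*(b) $\partial\lambda(Y)=\operatorname{conv}\{\Gamma_Q\mid Q\in\mathcal Q(Y)\}$.*

**Proof.** (a) Let $t_k\downarrow0$ and $Q_k\in\mathcal Q(Y+t_kH)$. Along a subsequence, $Q_k\to Q\in\mathcal Q(Y)$. If $\lambda_j(Y)=\lambda_i(Y)$, the eigenvalue equation for the $i$th column $q_i^k$ of $Q_k$ gives
$$q_j^THq_i^k=\frac{\lambda_i(Y+t_kH)-\lambda_i(Y)}{t_k}\;q_j^Tq_i^k .$$
Taking $j=i$ shows that the difference quotients tend to $\Gamma_Q(H)$. Taking $j\neq i$ shows that $Q$ diagonalizes the compression of $H$ to each eigenspace of $Y$. The limit therefore lists the ordered eigenvalues of these compressions, and does not depend on the subsequence.

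(b) The map $\lambda$ is differentiable exactly at the matrices with distinct eigenvalues, where its derivative is $\Gamma_Q$ [18, Lemmas 4.5 and 4.7]. By compactness of $\mathcal O$, each element of $\partial_B\lambda(Y)$ is $\Gamma_Q$ for some $Q\in\mathcal Q(Y)$. Conversely, such a $\Gamma_Q$ is the derivative at $Y+tQ\operatorname{Diag}(n,\dots,1)Q^T$ for every $t>0$. $\square$

In particular, $V(Y)=\lambda(Y)$ for all $V\in\partial\lambda(Y)$. Hence (2) can be written as
$$R=V(X)-\lambda(X). \tag{4}$$
This rewriting also underlies the analyses in [8, 18].

### 2.2 Diagonals and Ordered Vectors

The Schur–Horn theorem for real symmetric matrices [11] states that
$$\{\Gamma_Q(X)\mid Q\in\mathcal O\}=\mathcal P(\lambda(X)). \tag{5}$$
Since $K$ is a closed convex cone, we also have
$$\|\Pi d\|^2=\max_{\mu\in K}\big(2\langle d,\mu\rangle-\|\mu\|^2\big), \tag{6}$$
and the maximum is attained at $\mu=\Pi d$.

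## 3 Remainders in the Frobenius Norm

Fix $X\in\mathcal S$ and write $\bar\lambda=\lambda(X)$. Let $\mathcal R(X,r)$ be the set of all remainders (2) with $\|H\|\le r$. Our main theorem describes this set by a polytope and one inequality.

**Theorem 3.1** *For every $X\in\mathcal S$ and $r\ge0$,*
$$\mathcal R(X,r)=\big\{\,d-\bar\lambda\ \big|\ d\in\mathcal P(\bar\lambda),\ \ \|\Pi d\|^2\ge\|\bar\lambda\|^2-r^2\,\big\}. \tag{7}$$
*Every element of this set is attained with $V=\Gamma_Q$ for some $Q\in\mathcal Q(X+H)$.*

**Proof.** Let $Y=X+H$ with $\|H\|\le r$, let $V\in\partial\lambda(Y)$, and put $\mu=\lambda(Y)$ and $d=V(X)$. By (4), $R=d-\bar\lambda$.

Suppose first that $V=\Gamma_Q$ with $Q\in\mathcal Q(Y)$. Then $d\in\mathcal P(\bar\lambda)$ by (5), and $\operatorname{trace}(XY)=\langle d,\mu\rangle$. Thus
$$d\in\mathcal P(\bar\lambda),\qquad \|H\|^2=\|\bar\lambda\|^2-2\langle d,\mu\rangle+\|\mu\|^2. \tag{8}$$
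Both conditions are preserved under convex combinations of $d$. By Lemma 2.1(b), they hold for every $V\in\partial\lambda(Y)$. Since $\mu\in K$, (6) and (8) give $r^2\ge\|\bar\lambda\|^2-\|\Pi d\|^2$.

Conversely, let $d$ satisfy the conditions in (7). By (5), there is $Q\in\mathcal O$ with $\Gamma_Q(X)=d$. Put
$$Y=Q\operatorname{Diag}(\Pi d)\,Q^T,\qquad H=Y-X.$$
The vector $\Pi d$ is ordered, so $\lambda(Y)=\Pi d$ and $Q\in\mathcal Q(Y)$. By (6) and (8), $\|H\|^2=\|\bar\lambda\|^2-\|\Pi d\|^2\le r^2$. The remainder for $V=\Gamma_Q$ is $d-\bar\lambda$. $\square$

If $X$ is a multiple of the identity, all remainders vanish. Otherwise, let $\delta$ be the least distance between two distinct eigenvalues of $X$, and put
$$\rho:=\delta/\sqrt2 .$$
Multiple eigenvalues are allowed and do not affect $\delta$.

**Lemma 3.2** *Let $X$ not be a multiple of the identity, and let $R\in\mathcal R(X,r)$. Then*

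*(a) $\rho\|R\|\le-\langle\bar\lambda,R\rangle$;*

*(b) $tR\in\mathcal R(X,r)$ for all $t\in[0,1]$.*

**Proof.** Write $R=d-\bar\lambda$ as in (7).

(a) The function $d\mapsto\rho\|d-\bar\lambda\|+\langle\bar\lambda,d-\bar\lambda\rangle$ is convex. So it suffices to show that it is nonpositive when $d\ne\bar\lambda$ is a rearrangement of $\bar\lambda$. Such a $d$ differs from $\bar\lambda$ by at least $\delta$ in at least two entries, so $\|d-\bar\lambda\|\ge2\rho$. Since $\|d\|=\|\bar\lambda\|$, we get
$$-\langle\bar\lambda,d-\bar\lambda\rangle=\tfrac12\|d-\bar\lambda\|^2\ge\rho\|d-\bar\lambda\|.$$

(b) Put $\mu=\Pi d$ and $d_t=\bar\lambda+tR\in\mathcal P(\bar\lambda)$. The rearrangement inequality gives $\langle d,\mu\rangle\le\langle\bar\lambda,\mu\rangle$, and hence $\langle d_t,\mu\rangle\ge\langle d,\mu\rangle$. By (6), $\|\Pi d_t\|\ge\|\Pi d\|$. Now apply (7). $\square$

**Theorem 3.3** *Let $X\in\mathcal S$ not be a multiple of the identity, and let $0<r\le\infty$. The smallest $\kappa$ such that all remainders (2) with $\|H\|\le r$ satisfy $\|R\|\le\kappa\|H\|^2$ is*
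$$\kappa(X,r)=\begin{cases}\dfrac1{\rho+\sqrt{\rho^2-r^2}}&\text{if } r<\rho,\\[3mm] \dfrac2\rho&\text{if } r\ge\rho.\end{cases} \tag{9}$$
*In particular, for all $H\in\mathcal S$ and $V\in\partial\lambda(X+H)$,*
$$\|\lambda(X+H)-\lambda(X)-V(H)\|\le\frac{2\sqrt2}{\delta}\,\|H\|^2. \tag{10}$$

**Proof.** Let $0<s<\rho$ and $R=d-\bar\lambda\in\mathcal R(X,s)$. From (7), the inequality $\|\Pi d\|\le\|d\|$, and Lemma 3.2(a), we obtain
$$s^2\ge\|\bar\lambda\|^2-\|d\|^2=-2\langle\bar\lambda,R\rangle-\|R\|^2\ge2\rho\|R\|-\|R\|^2 .$$
Thus $(\rho-\|R\|)^2\ge\rho^2-s^2>0$, so no element of $\mathcal R(X,s)$ has norm $\rho$. By Lemma 3.2(b), every element has norm less than $\rho$. Therefore
$$\|R\|\le\rho-\sqrt{\rho^2-s^2}=\frac{s^2}{\rho+\sqrt{\rho^2-s^2}} . \tag{11}$$
If $\|H\|\ge\rho$, then (3) and $\|V(H)\|\le\|H\|$ give $\|R\|\le2\|H\|\le2\|H\|^2/\rho$. Together with (11) for $s=\|H\|$, this shows that the constant (9) is admissible.

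To see that it is the smallest, choose $j$ with $\bar\lambda_j-\bar\lambda_{j+1}=\delta$, and put
$$d(t)=\bar\lambda+\frac{t}{\sqrt2}(e_{j+1}-e_j),\qquad0\le t\le2\rho,$$
where $e_j$ is the $j$th coordinate vector. Then $d(t)\in\mathcal P(\bar\lambda)$ and $\|d(t)-\bar\lambda\|=t$.

For $t\le\rho$ we have $d(t)\in K$ and $\|\bar\lambda\|^2-\|d(t)\|^2=2\rho t-t^2$. By (7), the bound (11) is attained at $t=\rho-\sqrt{\rho^2-s^2}$.

For $t=2\rho$, taking $\mu=d(\rho)$ in (6) gives $\|\bar\lambda\|^2-\|\Pi d(2\rho)\|^2\le\rho^2$. So $\mathcal R(X,\rho)$ contains a vector of norm $2\rho$. $\square$

With Lemma 2.1(a), inequality (10) contains the theorem of Sun and Sun. As $r$ grows from $0$ to $\rho$, the best constant increases from $1/(2\rho)$ toward $1/\rho$. At $r=\rho$ it jumps to $2/\rho$, and it stays there.

## 4 Remainders in the Spectral Norm

We now determine how large one component of $R$ can be when $\|H\|_2\le r$. For this we need to know when an approximate eigenpair can be made exact *with a prescribed index*. The next lemma shows that Weyl's inequality and the residual are the only obstructions. The matrices $Y_\pm$ in its proof are instances of Krein's extreme self-adjoint extensions [13].

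**Lemma 4.1** *Let $X\in\mathcal S$, $1\le i\le n$, $\mu\in\Re$ and $\|q\|=1$. Then*
$$\min\{\|Y-X\|_2\mid Y\in\mathcal S,\ Yq=\mu q,\ \lambda_i(Y)=\mu\}=\max\{|\mu-\lambda_i(X)|,\ \|Xq-\mu q\|\}.$$

**Proof.** Replacing $X$ by $X-\mu I$, we may assume $\mu=0$. Denote the right-hand side by $\eta$. Every admissible $Y$ satisfies $\|Y-X\|_2\ge\eta$, by (3) and $(Y-X)q=-Xq$. By compactness, it remains to find an admissible $Y$ with $\|Y-X\|_2\le r$ for each $r>\eta$.

Let $T=X+rI$ and $w=Tq$. Then $q^Tw\ge r-\eta>0$, and we may define
$$Y_+=T-\frac{ww^T}{q^Tw}.$$
Clearly $Y_+q=0$. The eigenvalues of $Y_+-X$ are $r$ and $r-\|w\|^2/(q^Tw)$. Since
$$\|w\|^2=\|Xq\|^2+2r\,q^TXq+r^2\le2r\,q^Tw,$$
we have $\|Y_+-X\|_2\le r$.

The decomposition $\Re^n=\operatorname{span}\{q\}\oplus w^\perp$ is orthogonal for the quadratic forms of both $T$ and $Y_+$. The two forms agree on $w^\perp$. At $q$, the first is positive and the second is zero. By Sylvester's law of inertia, $T$ and $Y_+$ have the same number of negative eigenvalues. Since $\lambda_i(T)>0$, it follows that $\lambda_i(Y_+)\ge0$.

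Apply the same construction to $-X$ and the index $n+1-i$, and change the sign of the result. This gives $Y_-$ with $Y_-q=0$, $\|Y_--X\|_2\le r$ and $\lambda_i(Y_-)\le0$. By continuity, some $Y$ on the segment from $Y_-$ to $Y_+$ has $\lambda_i(Y)=0$. This $Y$ is admissible and satisfies $\|Y-X\|_2\le r$. $\square$

Fix $i$ and $r>0$. Among the numbers $\lambda_j(X)-\lambda_i(X)$, $j=1,\dots,n$, let $a$ be the largest one not exceeding $2r$, and let $b$ be the smallest one exceeding $2r$. Then $a\ge0$. We put $b=\infty$ if none exceeds $2r$. Define
$$\omega_i(X,r):=\begin{cases}a&\text{if } b=\infty,\\[1mm] \dfrac{a+b-\sqrt{(b-a)^2-4r^2}}2&\text{if } b<\infty\text{ and }(r-a)(b-r)\ge r^2,\\[3mm] \dfrac{ab}{a+b-2r}&\text{otherwise.}\end{cases} \tag{12}$$

**Theorem 4.2** *For every $X\in\mathcal S$, every $i$ and every $r>0$, the remainders (2) satisfy*
$$\max_{\|H\|_2\le r,\ V}R_i=\omega_i(X,r),\qquad\min_{\|H\|_2\le r,\ V}R_i=-\omega_{n+1-i}(-X,r).$$
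*Moreover,*
$$\max\{a,\ r^2/b\}\le\omega_i(X,r)\le2a+4r^2/b. \tag{13}$$

**Proof.** The formula for the minimum follows from that for the maximum by changing the signs of $X$ and $H$. Shift $X$ so that $\lambda_i(X)=0$, and write $\omega=\omega_i(X,r)$.

By (4) and Lemma 2.1(b), we must maximize $q^TXq$ over the unit eigenvectors $q$ that belong to $\lambda_i(X+H)$ for some $\|H\|_2\le r$. By Lemma 4.1, this is the problem
$$\max\{q^TXq\mid\|q\|=1,\ \ |\mu|\le r,\ \ \|Xq-\mu q\|\le r\}. \tag{14}$$

If $b=\infty$, then $a$ is the largest eigenvalue of $X$. A unit eigenvector for $a$, with $\mu=\min\{a,r\}$, is feasible. Hence the maximum is $a$, and (13) is clear.

Now let $b<\infty$, and put
$$\phi(m)=(m-a)(b-m)+\max\{m-r,0\}^2 .$$
Its derivative is $a+b-2\min\{m,r\}>0$. Also $\phi(a)\le r^2<\phi(b)$. So $\phi(m)=r^2$ has a unique root, which lies in $[a,b)$. The root is at most $r$ exactly when $(r-a)(b-r)\ge r^2$. Solving the resulting quadratic or linear equation shows that the root is $\omega$.

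The upper bound follows the argument of Temple and Kato [12]. Let $(q,\mu)$ be feasible in (14), and put $m=q^TXq$. No eigenvalue of $X$ lies in $(a,b)$, so $q^T(X-aI)(X-bI)q\ge0$. Equivalently,
$$\|Xq\|^2-m^2\ge(m-a)(b-m). \tag{15}$$
Since $\mu\le r$, we get
$$r^2\ge\|Xq-\mu q\|^2=\|Xq\|^2-m^2+(m-\mu)^2\ge\phi(m).$$
Thus $m\le\omega$.

For attainment, choose a unit vector $q$ in the span of eigenvectors for $a$ and $b$ such that $q^TXq=\omega$, and let $\mu=\min\{\omega,r\}\in[0,r]$. Then (15) is an equality, and $\|Xq-\mu q\|^2=\phi(\omega)=r^2$. So $(q,\mu)$ is feasible.

It remains to check (13), and we already know that $\omega\ge a$. If $\omega\le r$, then $r^2=(\omega-a)(b-\omega)$ with $b/2\le b-\omega\le b$. This gives $r^2/b\le\omega\le a+2r^2/b$. If $\omega>r$, then $\omega>r^2/b$, and $\phi(r)<r^2$ gives $r<a+2r^2/b$. Since $\phi(2r)\ge r^2$, we conclude that $\omega\le2r\le2a+4r^2/b$. $\square$

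By (13), an eigenvalue within $2r$ of $\lambda_i(X)$ contributes in proportion to its distance, while a farther one contributes in proportion to $r^2$ divided by its distance. Only two eigenvalues enter (12), and the dimension plays no role.

The upper bounds of Sections 3 and 4 are not confined to matrices. A homogeneous polynomial $p$ of degree $n$ on $\Re^N$ is *hyperbolic* in the direction $e$ if $p(e)\ne0$ and $t\mapsto p(te-x)$ has only real roots for every $x$. Denote the ordered roots by $\lambda(x)$.

The Lax conjecture, proved by Lewis, Parrilo and Ramana [14] from a theorem of Helton and Vinnikov [9], applies to the ternary form $p(te-sx-s'y)$. It yields, for any $x,y\in\Re^N$, matrices $X,Y\in\mathcal S$ such that
$$\lambda(sx+s'y)=\lambda(sX+s'Y)\quad\text{for all }s,s'\in\Re. \tag{16}$$

**Corollary 4.3** *Let $p$ be hyperbolic, let $x,h\in\Re^N$ and $V\in\partial\lambda(x+h)$, and put $X=\operatorname{Diag}\lambda(x)$. Then $R=\lambda(x+h)-\lambda(x)-Vh$ belongs to $\mathcal R(X,\|\lambda(h)\|)$. If $r>0$ and $|\lambda_j(h)|\le r$ for all $j$, then*
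$$-\omega_{n+1-i}(-X,r)\le R_i\le\omega_i(X,r),\qquad i=1,\dots,n.$$
*In particular, $\lambda$ is strongly semismooth on $\Re^N$.*

**Proof.** By Newton's identities, $\|\lambda(h)\|^2$ is a quadratic form in $h$. Hence (16), (3) and Lemma 2.1(a) show that $\lambda$ is Lipschitz and directionally differentiable. After an orthogonal change of basis, the matrix $X$ in (16) is $\operatorname{Diag}\lambda(x)$.

Let $y=x+h$, and suppose first that $V$ is the derivative of $\lambda$ at $y$. By (16), $Vh=\lambda'(Y;Y-X)$. So Lemma 2.1(a) provides $Q\in\mathcal Q(Y)$ with
$$\lambda(Y)=\lambda(y),\qquad\lambda(Y-X)=\lambda(h),\qquad R=\Gamma_Q(X)-\lambda(x).$$
Now let $V\in\partial_B\lambda(y)$. The pairs $(Y,Q)$ obtained at points of differentiability tending to $y$ are bounded. A limit pair gives the same three relations for $V$.

Thus, for $V\in\partial_B\lambda(y)$, the vector $R$ obeys the bounds of Theorem 4.2, and $d=R+\lambda(x)$ satisfies (8) with $\mu=\lambda(y)$ and $\|H\|=\|\lambda(h)\|$. These conditions are convex in $R$, so they hold for all $V\in\partial\lambda(y)$. By (6) and (7), $R\in\mathcal R(X,\|\lambda(h)\|)$. Theorem 3.3 gives the last assertion. $\square$

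The determinant of a Euclidean Jordan algebra is hyperbolic. So Corollary 4.3 also contains the eigenvalue theorem of [19], with explicit constants.

## 5 Newton's Method for Inverse Eigenvalue Problems

Let $c^*$ solve (1), and put $X=A(c^*)$. We study the following method, which is Algorithm 5.2 of [18].

**Algorithm 5.1** (Newton's Method)

**Step 0.** Take $c^0\in\Re^n$ and set $k=0$.

**Step 1.** Find $Q\in\mathcal Q(A(c^k))$, and let $J_k$ be the matrix with columns $\Gamma_Q(\partial A(c^k)/\partial c_j)$, $j=1,\dots,n$.

**Step 2.** Solve $F(c^k)+J_k(c^{k+1}-c^k)=0$ for $c^{k+1}$. Increase $k$ by one and return to Step 1.

A sequence $c^k\to c^*$ converges *Q-quadratically* if $\|c^{k+1}-c^*\|=O(\|c^k-c^*\|^2)$. It converges *R-quadratically* if $\|c^k-c^*\|=O(s^{2^k})$ for some $s<1$.

Inequality (10) gives an explicit estimate for each step. We put $\rho=\infty$ when all entries of $\lambda^*$ are equal.

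**Theorem 5.2** *Suppose that $A$ and $A'$ have Lipschitz constants $L_0$ and $L_1$ on a convex set containing $c^*$ and $c^k$. If $J_k$ is nonsingular, then*
$$\|c^{k+1}-c^*\|\le\Big(\frac{2L_0^2}{\rho}+\frac{L_1}2\Big)\|J_k^{-1}\|_2\,\|c^k-c^*\|^2 .$$
*For affine $A$, this holds at every $c^k\in\Re^n$ at which $J_k$ is nonsingular, with $L_1=0$.*

**Proof.** Let $v=c^k-c^*$ and $H=A(c^k)-X$, and let $R$ be the remainder (2) for $V=\Gamma_Q$. Then
$$-J_k(c^{k+1}-c^*)=F(c^k)-J_kv=R+\Gamma_Q\big(H-A'(c^k)v\big).$$
By (10), the first term on the right has norm at most $2L_0^2\|v\|^2/\rho$. The second has norm at most $L_1\|v\|^2/2$. $\square$

The rate therefore hinges on $\|J_k^{-1}\|_2$. For the rest of this section, let
$$A(c)=X+E(c),\qquad E(c)=\sum_{j=1}^nc_jA_j,\qquad c^*=0,\qquad\lambda^*=\lambda(X). \tag{17}$$
We call $(A_1,\dots,A_n)\in\mathcal S^n$ the *data*.

Let $S$ be the open set of $c$ for which $A(c)$ has distinct eigenvalues. The relative generalized Jacobian $\partial_B|_SF(0)$ of [18] consists of the limits of $F'(c)$ as $c\to0$ in $S$. Theorem 5.4 of [18] assumes that all these limits are nonsingular, and Theorem 5.3 of [18] assumes the same for a larger set of matrices.

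**Theorem 5.3** *Let $X\in\mathcal S$ have a multiple eigenvalue. For Lebesgue almost all data in (17), the set $\partial_B|_SF(0)$ contains a singular matrix.*

**Proof.** The symmetric matrices with a multiple eigenvalue form a real algebraic set of codimension two. The map $(A_1,\dots,A_n,c)\mapsto A(c)$ is a submersion wherever $c\ne0$. By semialgebraic dimension theory [3], for almost all data the set $\Sigma=\Re^n\setminus S$ has dimension at most $n-2$. Fix such data. Then $S$ is dense, and the semialgebraic set $\lambda(A(\Sigma))$ has dimension at most $n-2$.

Suppose that every matrix in $\partial_B|_SF(0)$ is nonsingular. Since $F'$ is bounded on $S$, there are $\varepsilon,\beta>0$ such that $\|F'(c)^{-1}\|_2\le\beta$ for all $c\in S$ with $\|c\|\le\varepsilon$. Choose $\hat c\in S$ with $\|\hat c\|+\beta\|F(\hat c)\|<\varepsilon/2$.

We use the classical path-lifting argument. For $\mu\in K$ with $\beta\|\mu-\lambda^*\|<\varepsilon/2$, consider the initial value problem
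$$\dot c=F'(c)^{-1}\big(\mu-\lambda(A(\hat c))\big),\qquad c(0)=\hat c .$$
As long as the solution exists and $t<1$, we have $\|c(t)\|<\varepsilon$ and
$$\lambda(A(c(t)))=(1-t)\lambda(A(\hat c))+t\mu .$$
The right-hand side has distinct entries for $t<1$. So the solution stays in a compact subset of $S$ on each interval $[0,\tau]$ with $\tau<1$, and it exists on $[0,1)$. It is Lipschitz, and its limit $c(1)$ satisfies $\lambda(A(c(1)))=\mu$.

Consequently $\lambda(A(\Sigma))$ contains all boundary points of $K$ near $\lambda^*$. Since $\lambda^*$ is itself a boundary point, these form a set of dimension $n-1$, a contradiction. $\square$

Theorem 5.3 leaves open whether the iterates actually come close to the singular matrices. We show that they can be forced to do so. Let $n=3$ and $X=\operatorname{Diag}(1,0,0)$, and consider the data given by
$$E_\gamma(c)=\begin{bmatrix}\gamma c_2&c_1&c_2\\c_1&c_1&c_2\\c_2&c_2&-c_1\end{bmatrix}+c_3I. \tag{18}$$
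Let $\mathcal U\subset\mathcal S^3$ be a small open neighborhood of the data with $\gamma=1$.

For this $X$, the equation in Step 2 reads
$$q_i^TE(c^{k+1})q_i=\lambda_i^*-(q_i)_1^2,\qquad i=1,2,3, \tag{19}$$
where $(q_i)_1$ is the first entry of $q_i$. Summing over $i$ shows that every iterate after $c^0$ lies in the plane
$$Z=\{c\mid\operatorname{trace}E(c)=0\}.$$
For data in $\mathcal U$, we may use $z=\big((E_{22}-E_{33})/2,\ E_{23}\big)$ as linear coordinates on $Z$. In these coordinates,
$$E=\sigma(z)I+\begin{bmatrix}g^Tz&(Bz)^T\\Bz&W(z)\end{bmatrix},\qquad W(z)=\begin{bmatrix}z_1&z_2\\z_2&-z_1\end{bmatrix}.$$
The linear form $\sigma$, the vector $g$ and the $2\times2$ matrix $B$ depend analytically on the data. For (18) they are $\sigma(z)=-\gamma z_2/3$, $g=(0,\gamma)$ and $B=I$. We take $\mathcal U$ so small that $g\ne0$, $B$ is nonsingular, and $|\sigma(u)|<1$ for all unit vectors $u$.

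Write $u(\theta)=(\cos\theta,\sin\theta)$. We use polar coordinates $z=r\,u(\theta)$ in which $r$ may have either sign.

**Lemma 5.4** *If $\mathcal U$ is small enough, then for all data in $\mathcal U$ there are $\varepsilon>0$ and functions $f,\nu,D$, analytic near $[-\varepsilon,\varepsilon]\times\Re$, with the following properties.*

*(a) The functions $f-\theta$, $\nu$ and $D$ are $2\pi$-periodic in $\theta$. Moreover, $\nu>0$, $\partial_\theta f>0$, and $D(0,\theta)=g_2\cos\theta-g_1\sin\theta$.*

*(b) At $z=r\,u(\theta)$ with $0<|r|\le\varepsilon$, equation (19) is solvable if and only if $D(r,\theta)\ne0$. The solution is then unique and equals $z^+=r^+u(\theta^+)$, where*
$$r^+=\frac{r^2\,\nu(r,\theta)}{D(r,\theta)},\qquad\theta^+=f(r,\theta). \tag{20}$$

*(c) The circle diffeomorphism $\psi=f(0,\cdot)$ depends analytically on the data. For (18) it is the map $u\mapsto M_\gamma u/\|M_\gamma u\|$, where*
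$$M_\gamma=\begin{bmatrix}-\gamma/3&-1\\1&0\end{bmatrix}.$$

**Proof.** Write $u=u(\theta)$. Let $P(r,\theta)$ be the spectral projector of $A$ for the two eigenvalues near $0$. It is analytic, and $PA=0$ at $r=0$. Hence $PA/r$ is an analytic symmetric matrix that commutes with $A$.

At $r=0$, this matrix is block diagonal with blocks $0$ and $\sigma(u)I+W(u)$. Its eigenvalues $0$ and $\sigma(u)\pm1$ are distinct. For small $r$, its eigenprojectors $q_iq_i^T$ are therefore analytic and periodic in $\theta$, and they are eigenprojectors of $A$. For small $r\neq0$, the eigenvalues of $A$ are distinct. The order of $q_2$ and $q_3$ is immaterial in (19), because $\lambda_2^*=\lambda_3^*$.

At $r=0$ we have $q_1=e_1$ and $q_i=(0,p_i)$ for $i=2,3$, where
$$p_2p_2^T=\tfrac12(I+W(u)),\qquad p_3p_3^T=\tfrac12(I-W(u)).$$
The first row of the eigenvalue equation gives $(q_i)_1=-r\,p_i^TBu+O(r^2)$ for $i=2,3$. Also $1-(q_1)_1^2=(q_2)_1^2+(q_3)_1^2$.

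Replace the three equations (19) by their sum, half the difference of the second and third, and the first minus the mean of the other two. The sum says that the new point lies in $Z$. The other two equations take the form
$$G(r,\theta)\,z^+=r^2h(r,\theta)$$
with $G$ and $h$ analytic. Since $\operatorname{trace}(W(u)W(z))=2u^Tz$, we find
$$G(0,\theta)=\begin{bmatrix}u^T\\g^T\end{bmatrix},\qquad h(0,\theta)=\begin{bmatrix}-\frac12(Bu)^TW(u)Bu\\[1mm]\frac32\|Bu\|^2\end{bmatrix}.$$
Put $D=\det G$ and $\Psi=\operatorname{adj}(G)\,h$. Every solution satisfies $Dz^+=r^2\Psi$, and
$$\Psi(0,\theta)=-\tfrac12(Bu)^TW(u)Bu\begin{bmatrix}g_2\\-g_1\end{bmatrix}+\tfrac32\|Bu\|^2\begin{bmatrix}-u_2\\u_1\end{bmatrix}. \tag{21}$$

For (18), the identity $u^TW(u)u=u_1$ reduces (21) to $\frac32M_\gamma u$, and $\det M_\gamma=1$. Hence, for data near those with $\gamma=1$ and for small $r$, the vector $\Psi$ does not vanish and winds once around the origin with positive angular speed. We can thus write $\Psi=\nu\,u(f)$ with $\nu$ and $f$ as in (a). Assertions (b) and (c) follow. $\square$

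We need two results on orientation-preserving circle diffeomorphisms; see [15, Chapter I].

- *Denjoy's theorem.* A $C^2$ diffeomorphism with irrational rotation number is topologically conjugate to a rotation. In particular, all its forward orbits are dense.
- *Herman's theorem* [10]. If the endpoints of a $C^1$ path of $C^3$ diffeomorphisms have different rotation numbers, then the rotation number is irrational on a set of parameters of positive Lebesgue measure.

**Theorem 5.5** *Let $X=\operatorname{Diag}(1,0,0)$, and let $\mathcal U$ be as in Lemma 5.4.*

*(a) There is a set of data in $\mathcal U$ of positive Lebesgue measure, containing (18) with $\gamma=1$, with the following property. If $c^0$ is not on the line $\mathcal L=\{c\mid E_{12}(c)=E_{13}(c)=0\}$, then no sequence generated by Algorithm 5.1 from $c^0$ converges Q-quadratically to $c^*=0$.*

*(b) Fix any data in $\mathcal U$, and start Algorithm 5.1 at the point $r_0u(\theta_0)$ of $Z$, with $r_0>0$ small. For all $\theta_0\in[0,2\pi)$ outside a set of measure $O(\sqrt{r_0})$, the iteration is well defined and converges R-quadratically to $c^*$.*

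**Proof.** (a) Suppose that $\psi$ has irrational rotation number, and let $c^0\notin\mathcal L$.

We first rule out finite termination. If $c^{k+1}=0$, then (19) gives $q_1=\pm e_1$, and so $c^k\in\mathcal L$. Since $B$ is nonsingular, $\mathcal L\cap Z=\{0\}$. By induction, $c^k\ne0$ for all $k$.

Assume that $c^k\to0$ Q-quadratically. For large $k$ the iterates obey (20), with $|r_{k+1}|=O(r_k^2)$. Since $\nu$ is bounded away from zero, so is $|D(r_k,\theta_k)|$. The limit points of $\theta_k$ on the circle form a nonempty closed set. This set is mapped into itself by $\psi$, and it contains no zero of $D(0,\cdot)$. As $D(0,\cdot)$ has zeros, this contradicts Denjoy's theorem.

It remains to find data with irrational rotation number. For $\gamma$ near $1$, the matrix $M_\gamma$ is similar to a rotation through an angle $\alpha$ with $2\cos\alpha=-\gamma/3$. For $\gamma=1$ this number is not an algebraic integer, so $\alpha/\pi$ is irrational.

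The rotation number also changes strictly with $\gamma$. Take a short segment of data (18) inside $\mathcal U$. The rotation numbers at its endpoints differ, and by continuity the same holds for all its small translates in $\mathcal S^3$. Herman's theorem applies to each translate, and Fubini's theorem gives a set of data of positive measure.

(b) We exclude the angles that produce small divisors in (20), in the manner usual in one-dimensional dynamics. Choose $m\in(0,1)$ and $C\ge1$ such that the following hold for $|r|\le\varepsilon$:

- $\partial_\theta f\ge2m$;
- $C$ bounds $\nu$ and the first partial derivatives of $f$, $\nu$ and $D$;
- for $0<\eta\le\varepsilon$, the angles $\theta\in[0,2\pi)$ with $|D(r,\theta)|<\eta$ for some $|r|\le\eta$ have measure at most $C\eta$.

The last condition can be met because the zeros of $D(0,\cdot)$ are simple. Put
$$\tau=\frac{m^2}{8C^3},\qquad\eta_0=\sqrt{r_0/\tau},\qquad\eta_k=\eta_0(m/2)^k,$$
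and let $r_0$ be so small that $\eta_0\le\min\{1,\varepsilon\}$.

Consider (20) with the factor $1/D$ at step $k$ replaced by $D/\max\{D^2,\eta_k^2\}$. As a function of $D$, this factor is bounded by $\eta_k^{-1}$ and has Lipschitz constant $\eta_k^{-2}$. By induction, the modified sequence is defined for every $\theta_0$ and satisfies
$$|r_{k+1}|\le Cr_k^2/\eta_k,\qquad|r_k|\le\tau\eta_k^2. \tag{22}$$

For fixed $r_0$, both $r_k$ and $\theta_k$ are Lipschitz functions of $\theta_0$. Denote their derivatives by primes. We claim that, almost everywhere,
$$|r_k'|\le(m/C)\,\theta_k',\qquad\theta_k'\ge m^k .$$
This is clear for $k=0$. If it holds for $k$, then $\theta_{k+1}'\ge2m\theta_k'-C|r_k'|\ge m\theta_k'$. Differentiating the modified formula for $r_{k+1}$ and using (22) gives
$$|r_{k+1}'|\le4C^2|r_k|\eta_k^{-2}\big(|r_k'|+\theta_k'\big)\le8C^2\tau\,\theta_k'=(m^2/C)\,\theta_k'\le(m/C)\,\theta_{k+1}' .$$
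This proves the claim.

Thus $\theta_0\mapsto\theta_k$ is a homeomorphism of the circle whose inverse has Lipschitz constant $m^{-k}$. The angles $\theta_0$ with $|D(r_k,\theta_k)|<\eta_k$ therefore have measure at most $C\eta_km^{-k}=C\eta_02^{-k}$. The union of these sets over all $k$ has measure at most $2C\eta_0=O(\sqrt{r_0})$.

For every other $\theta_0$, the modified sequence is the Newton sequence. By (22), the numbers $s_k=C|r_k|/\eta_{k+1}$ satisfy $s_{k+1}\le s_k^2$, and $s_0=2C\tau\eta_0/m<1$. Hence $|r_k|\le s_k\le s_0^{2^k}$. $\square$

An IEP is a special generalized IEP, and the algorithm of Dai and Lancaster then reduces to Algorithm 5.1. Theorem 5.5(a) therefore shows that the boundedness assumption cannot be removed from Theorems 5.5 and 5.7 of [18], even if a set of problems of measure zero is discarded.

## 6 Summary and Open Questions

We have replaced the estimate $R=O(\|H\|^2)$ for eigenvalues of symmetric matrices by exact statements. These give the full set of remainders and the best constants in the Frobenius norm, and the extreme values of each component in the spectral norm. For Newton's method they yield an explicit estimate for each step. The remaining factor in that estimate, the norm of the inverse Jacobian, can be unbounded along convergent iterations when multiple eigenvalues are prescribed.

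Two questions are left open. The first is to describe the joint range of all components of $R$ over a ball in the spectral norm. The second concerns Theorem 5.5(b), which we have proved only for an open set of $3\times3$ problems. We do not know whether, for all orders and multiplicities, Newton's method converges R-quadratically for almost every problem from most nearby starting points.

## References

[1] K. Aishima, "A quadratically convergent algorithm for inverse eigenvalue problems with multiple eigenvalues," *Linear Algebra and its Applications*, **549** (2018) 30–52.

[2] R. Bhatia, *Matrix Analysis*, Springer, New York, 1997.

[3] J. Bochnak, M. Coste and M.-F. Roy, *Real Algebraic Geometry*, Springer, Berlin, 1998.

[4] R. H. Chan, Z.-J. Bai and B. Morini, "On the convergence rate of a Newton-like method for inverse eigenvalue and inverse singular value problems," *International Journal of Applied Mathematics*, **13** (2003) 59–69.

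[5] H. Dai and P. Lancaster, "Newton's method for a generalized inverse eigenvalue problem," *Numerical Linear Algebra with Applications*, **4** (1997) 1–21.

[6] C. Davis and W. M. Kahan, "The rotation of eigenvectors by a perturbation. III," *SIAM Journal on Numerical Analysis*, **7** (1970) 1–46.

[7] C. Ding, D. Sun, J. Sun and K.-C. Toh, "Spectral operators of matrices: semismoothness and characterizations of the generalized Jacobian," *SIAM Journal on Optimization*, **30** (2020) 630–659.

[8] S. Friedland, J. Nocedal and M. L. Overton, "The formulation and analysis of numerical methods for inverse eigenvalue problems," *SIAM Journal on Numerical Analysis*, **24** (1987) 634–667.

[9] J. W. Helton and V. Vinnikov, "Linear matrix inequality representation of sets," *Communications on Pure and Applied Mathematics*, **60** (2007) 654–674.

[10] M. R. Herman, "Mesure de Lebesgue et nombre de rotation," in *Geometry and Topology*, Lecture Notes in Mathematics 597, Springer, Berlin, 1977, pp. 271–293.

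[11] A. Horn, "Doubly stochastic matrices and the diagonal of a rotation matrix," *American Journal of Mathematics*, **76** (1954) 620–630.

[12] T. Kato, "On the upper and lower bounds of eigenvalues," *Journal of the Physical Society of Japan*, **4** (1949) 334–339.

[13] M. G. Krein, "The theory of self-adjoint extensions of semi-bounded Hermitian transformations and its applications. I," *Matematicheskii Sbornik*, **20** (1947) 431–495.

[14] A. S. Lewis, P. A. Parrilo and M. V. Ramana, "The Lax conjecture is true," *Proceedings of the American Mathematical Society*, **133** (2005) 2495–2499.

[15] W. de Melo and S. van Strien, *One-Dimensional Dynamics*, Springer, Berlin, 1993.

[16] L. Qi and J. Sun, "A nonsmooth version of Newton's method," *Mathematical Programming*, **58** (1993) 353–367.

[17] W. Shen, C. Li and X. Jin, "An Ulm-like Cayley transform method for inverse eigenvalue problems with multiple eigenvalues," *Numerical Mathematics: Theory, Methods and Applications*, **9** (2016) 664–685.

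[18] D. Sun and J. Sun, "Strong semismoothness of eigenvalues of symmetric matrices and its application to inverse eigenvalue problems," *SIAM Journal on Numerical Analysis*, **40** (2003) 2352–2367. Statement numbers refer to the preprint of August 16, 2001.

[19] D. Sun and J. Sun, "Löwner's operator and spectral functions in Euclidean Jordan algebras," *Mathematics of Operations Research*, **33** (2008) 421–445.

[20] P. Zhu, M. E. Argentati and A. V. Knyazev, "Bounds for the Rayleigh quotient and the spectrum of self-adjoint operators," *SIAM Journal on Matrix Analysis and Applications*, **34** (2013) 244–256.
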